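\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{notation}[thm]{Notation}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\e}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Circumcenters on Riemannian manifolds]{Circumcenters on Riemannian manifolds, with a sharp local rigidity theorem for real projective space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A circumcenter of a finite subset of a Riemannian manifold is a point equidistant from all its elements. We prove that, in every dimension $n\geq3$:
\begin{enumerate}
\item for a metric on $\RP^n$ which is $C^\infty$-close to the round one, every $n+1$ points have a circumcenter if and only if the curvature is constant;
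\item the number $n+1$ is optimal: the round metric of $\RP^n$, or of $S^n$, lies in the closure of an open set of metrics for which every $n$ points have a circumcenter;
\item every three points of a complete simply connected manifold with $1/4\leq K\leq1$ have a circumcenter. The constant $1/4$ cannot be lowered, and no pinching constant less than $1$ suffices for four points.
\end{enumerate}
\end{abstract}

\maketitle

\section{Introduction and main results}

A point $x$ of a Riemannian manifold $M$ is a {\sl circumcenter} of $a_1,\dots,a_k$ if $d(x,a_1)=\dots=d(x,a_k)$. Circumcenters underlie Voronoi diagrams and Delaunay triangulations; see \cite{BDGM} and its bibliography. As an application of their proximal calculus, Azagra and Ferrera \cite[Section 2]{AF} showed that the existence of a circumcenter of three distinct points survives small displacements of the points, provided they avoid its cut locus. They also gave a variational criterion for existence, again for three points and away from the cut locus.

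In this paper we ask how far such existence and stability results can be extended. We allow more than three points, we put no restriction on their position, and we perturb the metric. Let us say that $M$ has {\sl property $(C_k)$} if every set of at most $k$ points has a circumcenter. The round metrics $g_0$ of $S^n$ and $\RP^n$ have $(C_{n+1})$, because for any unit vectors $a_0,\dots,a_n\in\R^{n+1}$ some unit vector is orthogonal to all the $a_i-a_0$. No complete $n$-manifold has $(C_{n+2})$. Indeed, the $k$-tuples $(\exp_xrv_1,\dots,\exp_xrv_k)$, $|v_i|=1$, depend smoothly on $n+1+k(n-1)$ parameters, so they form a null set in $M^k$ when $k>n+1$.

Here are the main results. Metrics are smooth, and spaces of metrics carry the $C^\infty$ topology.

\begin{thm}\label{rigidity}
Let $n\geq3$. The round metric of $\RP^n$ has a neighborhood $\mathcal U$ such that a metric $g\in\mathcal U$ has property $(C_{n+1})$ if and only if $g$ has constant sectional curvature.
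\end{thm}

With one point fewer, the property can hold for an open set of metrics.

\begin{thm}\label{flexibility}
Let $n\geq3$, and let $M$ be $\RP^n$ or $S^n$. There is an open set $\mathcal V$ of metrics on $M$, with $g_0\in\overline{\mathcal V}$, all of whose elements have property $(C_n)$. The circumcenter can always be chosen so that the given points avoid its cut locus.
\end{thm}

Note that the set $\mathcal V$ serves all configurations at once, however degenerate they may be. For $n\geq4$ it cannot be a neighborhood of $g_0$, by the last part of the next result.

\begin{thm}\label{pinching}
Let $K$ denote sectional curvature.
\begin{enumerate}
\item[(a)] Every complete simply connected manifold of dimension $n\geq2$ with $1/4\leq K\leq1$ has property $(C_3)$.
\item[(b)] For every $n\geq2$ and $\delta<1/4$, some metric on $S^n$ with $\delta\leq K\leq1$ fails to have $(C_3)$.
\item[(c)] For every $n\geq3$, the round metrics of $S^n$ and $\RP^n$ are limits of metrics which fail to have $(C_4)$.
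\end{enumerate}
\end{thm}

Near the round projective space we thus obtain an answer for every $k$.

\begin{cor}\label{table}
Let $n\geq3$, let $\mathcal U$ be a sufficiently small open neighborhood of the round metric of $\RP^n$, and let $\mathcal C_k$ be the set of $g\in\mathcal U$ with property $(C_k)$. Then:
\begin{enumerate}
\item $\mathcal C_k=\mathcal U$ for $k\leq3$;
\item for $4\leq k\leq n$, $g_0$ is a limit of interior points of $\mathcal C_k$, and also of interior points of $\mathcal U\setminus\mathcal C_k$;
\item $\mathcal C_{n+1}$ consists of the metrics of constant curvature in $\mathcal U$;
\item $\mathcal C_k=\emptyset$ for $k\geq n+2$.
\end{enumerate}
\end{cor}

Theorems \ref{pinching}, \ref{rigidity} and \ref{flexibility} are proved in Sections 2, 3 and 4 respectively. We do not know whether Theorem \ref{rigidity} holds for $S^n$, or for metrics on $\RP^n$ far from $g_0$.

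\medskip

Apart from \cite{AF}, the closest work we know is that of Boissonnat, Dyer, Ghosh and Martynchuk \cite{BDGM}. They show that, after a small perturbation of a flat metric, four nearby points can have two small circumscribed spheres, or none. Their analysis takes place in a coordinate patch, whereas to disprove $(C_k)$ one must exclude circumcenters everywhere, including on the cut locus. In $\R^n$, Gromov \cite{Gromov} showed by topological means that a homothetic copy of any simplex can be inscribed in any smooth hypersurface homeomorphic to a sphere. In Theorem \ref{flexibility} the whole difficulty comes from degenerate simplices. We have found no earlier curvature criterion or rigidity theorem for the properties $(C_k)$.

We will use Toponogov's comparison theorem \cite{CE} and two further classical results.

\begin{thm}[Klingenberg; Cheeger--Gromoll \cite{CG}; Klingenberg--Sakai \cite{KS}]\label{inj}
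A complete simply connected manifold of dimension at least $2$ with $1/4\leq K\leq1$ has injectivity radius at least $\pi$.
\end{thm}

\begin{thm}[Berger, Kazdan, Weinstein, Yang; see \cite{Besse, Yang, McKay}]\label{blaschke}
A metric on $\RP^n$, $n\geq3$, whose injectivity radius equals its diameter has constant curvature.
\end{thm}

\begin{notation}
{\em We write $S$ for the unit sphere of $\R^{n+1}$, $S_N=S\cap N$ for a linear subspace $N$, and $[x]$ for the image of $x\in S$ in $\RP^n$. A metric on $\RP^n$ is identified with its lift to $S$. The distance in $(S,g)$ is $d_g$, and the distance in $\RP^n$ is $d([x],[a])$. The letter $C$ denotes positive constants depending only on $n$. For a function $h$ on $S$ and orthogonal $x,a\in S$ we set
$$I_h(x,a)=\int_0^{\pi/2}h(a\cos t+x\sin t)\,dt.$$
Finally, we fix a smooth $\chi:\R\to[0,1]$, equal to $0$ on $(-\infty,-3/4]$ and to $1$ on $[-1/2,\infty)$, and define on $S\times S$ the symmetric function
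$$u_g(x,a)=\ip xa+\chi(\ip xa)\big(\cos d_g(x,a)-\ip xa\big).$$}
\end{notation}

\begin{lem}\label{kernel}
For $g$ near $g_0$ the function $u_g$ is smooth, and the following hold.
\begin{enumerate}
\item[(i)] $u_g\to\ip\cdot\cdot$ in $C^\infty$ as $g\to g_0$.
\item[(ii)] If $\e_\nu\to0^+$ and $(g_\nu-g_0)/\e_\nu\to-2hg_0$ in $C^\infty$, then $(u_{g_\nu}-\ip\cdot\cdot)/\e_\nu$ converges in $C^\infty$ to a function $\psi$ such that $\psi(x,a)=I_h(x,a)$ whenever $x\perp a$.
\item[(iii)] If $g$ is a metric on $\RP^n$, then
$$\cos d([x],[a])=\max\{u_g(x,a),u_g(x,-a)\},$$
and $[a]$ is a cut point of $[x]$ if and only if $u_g(x,a)=u_g(x,-a)$.
\end{enumerate}
\end{lem}

\begin{proof}
By Theorem \ref{inj} and scaling, the injectivity radius of $(S,g)$ tends to $\pi$ as $g\to g_0$. Hence $d_g(x,a)^2=|(\exp^g_x)^{-1}a|_g^2$ near the set $\{\ip xa\geq-3/4\}$. By the smooth dependence of geodesics on the metric and the implicit function theorem, this expression depends smoothly on $(g,x,a)$. So does $\cos d_g$, which is a smooth function of $d_g^2$. This gives (i), and (ii) follows from the first variation of length.

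The distance in $\RP^n$ is $\min\{d_g(x,a),d_g(x,-a)\}$. If $|\ip xa|\leq1/2$, the cutoff affects neither $u_g(x,a)$ nor $u_g(x,-a)$; otherwise it affects only the one which is negative. This proves the formula in (iii). Minimizing geodesics of $\RP^n$ are shorter than the injectivity radius of $(S,g)$. So they have no conjugate points, and there are two of them from $[x]$ to $[a]$ exactly when $d_g(x,a)=d_g(x,-a)$.
\end{proof}

\section{Circumcenters of three and four points under curvature pinching}

We begin with a criterion which makes no reference to cut loci. It rests on the familiar fact that Voronoi cells are star-shaped; see \cite{Eppstein} for other uses of this fact.

\begin{lem}\label{winding}
Let $M$ be a compact connected Riemannian manifold with finite fundamental group, and let $a_1,a_2,a_3$ be distinct points. Assume that for each $i$ there is $x_i\in M$ with $d(x_i,a_i)=\max_jd(x_i,a_j)$. Then $a_1,a_2,a_3$ have a circumcenter.
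\end{lem}

\begin{proof}
Put $d_i=d(\cdot,a_i)$ and $V_i=\{d_i=\min_jd_j\}$. An inequality $d_i\leq d_j$ persists along a minimizing geodesic towards $a_i$, so $V_i$ is path connected. Suppose, say, that $d_1\leq d_2\leq d_3$ at $x_3$. On a minimizing geodesic from $x_3$ to $a_2$ we then find a point where $d_1=d_2\leq d_3$. Thus $V_1\cap V_2\neq\emptyset$, and likewise for the other two pairs.

If there is no circumcenter, $F=(d_1-d_3,d_2-d_3)$ maps $M$ to $\R^2\setminus\{0\}$. It sends $V_1,V_2,V_3$ into the sectors
$$\{s\leq\min(t,0)\},\qquad\{t\leq\min(s,0)\},\qquad\{s,t\geq0\}$$
of the $(s,t)$-plane. Choose a point in each $V_i\cap V_j$, and join these points by three paths, one in each $V_i$. The image of the resulting loop crosses each sector from one boundary ray to the other, so its winding number is $\pm1$. This is impossible when $\pi_1(M)$ is finite.
\end{proof}

\begin{proof}[Proof of Theorem \ref{pinching}(a)]
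We use a hinge comparison, as in the proof of the Berger--Klingenberg sphere theorem \cite{CE}. Rescale so that $1\leq K\leq4$. Then $M$ is compact, with injectivity radius at least $\pi/2$. Fix $i$, and for $j\neq i$ let $w_j$ be the initial unit vector of a minimizing geodesic from $a_i$ to $a_j$. Since $n\geq2$, some unit vector $v$ has $\ip v{w_j}\geq0$ for both $j$. The point $x_i=\exp_{a_i}(\pi v/2)$ is at distance $\pi/2$ from $a_i$, and Toponogov's theorem gives
$$\cos d(x_i,a_j)\geq\ip v{w_j}\sin d(a_i,a_j)\geq0.$$
Hence $d(x_i,a_j)\leq\pi/2$, and Lemma \ref{winding} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{pinching}(b)]
Choose $0<k<1/2$ with $k^2\geq\delta$, and $1<R<1/(2k)$. Let $\kappa:[0,R^2]\to[k^2,1]$ be smooth and nonincreasing, equal to $1$ near $0$ and to $k^2$ near $R^2$, with integral $1$. The function $\Gamma(s)=1-\int_0^s\kappa$ is convex and not affine, so $0<\Gamma(s)<1-s/R^2$ on $(0,R^2)$. In coordinates $(\theta,\xi)\in(-\pi/2,\pi/2)\times S^{n-1}$ define
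$$g=R^2\big(\lambda(\theta)^2d\theta^2+\cos^2\theta\,d\xi^2\big),\qquad \lambda(\theta)^2=\frac{\sin^2\theta}{\Gamma(R^2\cos^2\theta)}.$$
We have $\lambda=1/(kR)$ in a band around the equator $\{\theta=0\}$, and $\lambda>1$ throughout. With $\varphi=R\cos\theta$ the metric reads $d\varphi^2/\Gamma(\varphi^2)+\varphi^2d\xi^2$. It therefore extends smoothly to the poles, and the eigenvalues of its curvature operator are among the numbers $\kappa(\varphi^2)$ and $(1-\Gamma(\varphi^2))/\varphi^2$. Hence $k^2\leq K\leq1$.

Fix $\xi_0$, let $a_r=(r,\xi_0)$, and let $\alpha(\xi)\in[0,\pi]$ be the angle between $\xi$ and $\xi_0$. Since $\lambda>1$, comparison with $R^2g_0$ shows that every minimizing geodesic between points of the equator lies in the equator, and that $d(a_0,(0,\xi))=R\alpha(\xi)$. By compactness, if $r>0$ is small, all minimizing geodesics from $a_r$ to points of the equator stay in the band.

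Suppose that $x$ is a circumcenter of $a_{-r},a_0,a_r$. If $x$ had positive latitude, a minimizing geodesic from $x$ to $a_{-r}$ would cross the equator transversally. Reflecting its last part would give a broken geodesic of the same length to $a_r$, so $d(x,a_r)<d(x,a_{-r})$. Negative latitude is excluded in the same way, and thus $x=(0,\xi)$.

Now send each point $(\theta,\xi')$ of the band to the point of the unit $2$-sphere with latitude $\theta$ and longitude $kR\alpha(\xi')$. This map multiplies lengths by at most $k$. As $kR\alpha(\xi)<\pi/2$, we get
$$k\,d(a_r,x)\geq\arccos\big(\cos r\,\cos(kR\alpha(\xi))\big)>kR\alpha(\xi)=k\,d(a_0,x),$$
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{pinching}(c)]
Let $e_1,e_2,e_3$ be orthonormal. In $S^n$ let $a_1,\dots,a_4$ be $e_1,-e_1,e_2,-e_2$. In $\RP^n$ let $a_1,a_2,a_3$ be represented by three unit vectors of $\mathrm{span}(e_1,e_2)$ with sum zero, and let $a_4=[e_3]$. In both cases a round circumcenter of $a_1,a_2,a_3$ is orthogonal to $e_1$ and $e_2$. Its distance to these three points is $\pi/2$, and its distance to $a_4$ is at most $\pi/2$. Moreover, the round minimizing geodesics from a circumcenter of all four points to $a_1,a_2,a_3$ stay at distance at least $\pi/2$ from $a_4$.

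Let $g_\e=(1-\e\beta)^2g_0$, where $\beta\geq0$ is smooth, supported in $B(a_4,1)$ and positive at $a_4$. Suppose that the four points have $g_\e$-circumcenters $x_\e$ along a sequence $\e\to0^+$. Limits of circumcenters are circumcenters, and limits of minimizing geodesics are minimizing. So for small $\e$ the $g_\e$-minimizing geodesics from $x_\e$ to $a_1,a_2,a_3$ miss the support of $\beta$. Since $g_\e\leq g_0$, these three distances equal the round ones. Thus $x_\e$ is a round circumcenter of $a_1,a_2,a_3$, and the common distance is $\pi/2$. But the $g_\e$-distance from $x_\e$ to $a_4$ is strictly less than $\pi/2$.
\end{proof}

\section{Rigidity of the existence of circumcenters for $n+1$ points}

In this section $g$ is a metric on $\RP^n$ near $g_0$. We split $u_g$ into its even and odd parts,
$$E(x,a)=\tfrac12\big(u_g(x,a)+u_g(x,-a)\big),\qquad T(x,a)=\tfrac12\big(u_g(x,a)-u_g(x,-a)\big).$$
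Both are symmetric in $(x,a)$, because $u_g(-x,-a)=u_g(x,a)$. By Lemma \ref{kernel}(i), we may assume that $E$ and $T-\ip\cdot\cdot$ have $C^3$ norm at most $\e$, where $\e$ is small in terms of $n$. The constants implicit in $O(\cdot)$ depend only on $n$. Set
$$Z=\{T=0\},\qquad Z_x=\{a:T(x,a)=0\},\qquad E_0=\max_ZE,\qquad\mu=E_0-E.$$
By Lemma \ref{kernel}(iii), $Z_x$ is the lift of the cut locus of $[x]$, and
\begin{equation}\label{dist}
E_0-\cos d([x],[a])=\mu(x,a)-|T(x,a)|\qquad\text{for all }x,a\in S.
\end{equation}
The set $Z$ is a compact connected hypersurface, $C^3$-close to $\{x\perp a\}$. On $Z$ the function $\mu$ is nonnegative and has Hessian $O(\e)$. Taylor's formula along the geodesics of $Z$ then gives Glaeser's inequality \cite{Glaeser}, $|\nabla_Z\mu|^2\leq C\e\mu$. Consequently,
\begin{equation}\label{glaeser}
\sqrt\mu\ \text{ is $C\sqrt\e$-Lipschitz on }Z.
\end{equation}

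Let us first dispose of triples.

\begin{prop}\label{triples}
For $n\geq2$, every metric on $\RP^n$ close enough to $g_0$ has property $(C_3)$.
\end{prop}

\begin{proof}
Let $[b],[a_1],[a_2]$ be distinct, with $\ip{a_i}b\geq0$. The projection of $a_i$ on $b^\perp$ has length at least $|a_i-b|/\sqrt2$. Bisecting the smaller angle between the lines spanned by the two projections, we obtain a unit vector $v\perp b$ with $|\ip v{a_i-b}|\geq|a_i-b|/2$ for $i=1,2$. Take $x\in Z_b$ with $|x-v|\leq C\e$. Then
$$|T(x,a_i)|=|T(x,a_i)-T(x,b)|\geq(\tfrac12-C\e)|a_i-b|\geq|\mu(x,a_i)-\mu(x,b)|.$$
By \eqref{dist}, $d([x],[a_i])\leq d([x],[b])$, so Lemma \ref{winding} applies.
\end{proof}

If $g$ does not have constant curvature, we will find $n+1$ points without a circumcenter on a single cut locus $Z_{x_0}$. One of them minimizes $\mu$. Three others are very close together, and force the radius to be too large to reach the first. The remaining ones keep the center near $x_0$. The next lemma tells us where to put them.

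\begin{lem}\label{frame}
Let $n\geq3$, and let $m\geq0$ be a smooth function on the unit sphere of $\R^n$ which vanishes somewhere, but not identically. Then there is an orthonormal basis $v_1,\dots,v_n$ such that, with $f(\theta)=m(v_{n-1}\cos\theta+v_n\sin\theta)$,
$$m(v_1)=0<f(0),\qquad m(v_j)\leq f(0)\ \ (j\leq n-2),\qquad f''(0)\geq|f'(0)|.$$
\end{lem}

\begin{proof}
We first find a basis with $m(v_1)=0$, $m(v_j)\leq\min f$ for $j\leq n-2$, and $f\not\equiv0$.

\noindent{\bf Case 1.} No orthonormal basis consists of zeros of $m$. Choose $v_1,\dots,v_n$ successively, each minimizing $m$ among the unit vectors orthogonal to the previous ones. The first two requirements hold, and $f\equiv0$ would make every $v_j$ a zero of $m$.

\noindent{\bf Case 2.} Some orthonormal basis consists of zeros of $m$. Rotations in coordinate planes generate $SO(n)$, and $m\not\equiv0$. Hence some basis of zeros ceases to be one after a rotation in the plane of two of its vectors. We label those two vectors $v_{n-1},v_n$.

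It remains to find $\theta_0$ with $f(\theta_0)>0$ and $f''(\theta_0)\geq|f'(\theta_0)|$, since we can then rotate $v_{n-1},v_n$ by $\theta_0$. If $f>0$ everywhere, take a minimum point. Otherwise $f>0$ on some interval $(\alpha,\beta)$ with $f(\alpha)=f'(\alpha)=0$. If $f''<|f'|$ on the whole interval, Gronwall's inequality applied to $\max(f',0)$ gives $f'\leq0$ there, which is absurd.
\end{proof}

\begin{center}
{\bf Proof of Theorem \ref{rigidity}}
\end{center}

A metric of constant curvature on $\RP^n$ is isometric to a multiple of $g_0$, so it has $(C_{n+1})$. Conversely, assume that the curvature of $g$ is not constant. Then $\mu\not\equiv0$ on $Z$. For otherwise, by \eqref{dist}, all cut points would occur at the same distance, and Theorem \ref{blaschke} would apply.

There is $x_0$ such that $\mu(x_0,\cdot)$ vanishes somewhere on $Z_{x_0}$, but not identically. Indeed, suppose not. Since $\min_Z\mu=0$, some $x$ then has $\mu(x,\cdot)\equiv0$ on $Z_x$. Given any $x'$, the Borsuk--Ulam theorem provides $b\in Z_x\cap Z_{x'}$. By symmetry $\mu(b,x)=0$, hence $\mu(b,x')=0$, and hence $\mu(x',\cdot)\equiv0$ on $Z_{x'}$. This would give $\mu\equiv0$ on $Z$.

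Moving along meridians defines a diffeomorphism $p:S\cap x_0^\perp\to Z_{x_0}$, which is within $O(\e)$ of the inclusion in $C^2$. Apply Lemma \ref{frame} to $m=\mu(x_0,p(\cdot))$, and put
$$c(\theta)=p(v_{n-1}\cos\theta+v_n\sin\theta),\qquad b_j=p(v_j)\quad(1\leq j\leq n-2).$$
We claim that for all small $r>0$ the $n+1$ points
$$[c(-r)],\ [c(0)],\ [c(r)],\ [b_1],\dots,[b_{n-2}]$$
have no circumcenter. Otherwise there are circumcenters $[x_r]$ along a sequence $r\to0$, and we may assume that $x_r\to x$ with $\ip x{x_0}\geq0$. Write
$$y=|x-x_0|,\qquad q(\theta)=\mu(x,c(\theta)),\qquad t(\theta)=T(x,c(\theta)).$$
We have $\mu(x_0,c(\theta))=f(\theta)$ and $T(x_0,c(\theta))=T(x_0,b_j)=0$. Comparing the values at $x$ and at $x_0$ by means of the $C^3$ bounds, we obtain
\begin{equation}\label{jets}
\begin{gathered}
q^{(i)}(0)=f^{(i)}(0)+O(\e y)\quad(i=0,1,2),\qquad \mu(x,b_j)=m(v_j)+O(\e y),\\
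t(0)=\ip x{v_{n-1}}+O(\e y),\qquad t'(0)=\ip x{v_n}+O(\e y),\\
t''(0)=-t(0)+O(\e y),\qquad T(x,b_j)=\ip x{v_j}+O(\e y).
\end{gathered}
\end{equation}
Since $[x]$ is equidistant from $[c(0)]$ and the $[b_j]$, formula \eqref{dist} gives
\begin{equation}\label{equi}
\mu(x,b_j)-|T(x,b_j)|=q(0)-|t(0)|.
\end{equation}
As $m(v_j)\leq f(0)$, it follows that
\begin{equation}\label{dummy}
|T(x,b_j)|\leq|t(0)|+C\e y.
\end{equation}

After passing to a subsequence, there are fixed signs $s_{-1},s_0,s_1\in\{\pm1\}$ with $|T(x_r,c(ir))|=s_iT(x_r,c(ir))$. At least two of them have the same value $s$. The smooth function
$$\Phi_r(\theta)=\mu(x_r,c(\theta))-s\,T(x_r,c(\theta))$$
takes equal values at the corresponding points of $\{-r,0,r\}$, and $\Phi_r\to q-st$ in $C^2$. Rolle's theorem yields $q'(0)=st'(0)$, so $|t'(0)|\leq|f'(0)|+C\e y$. Also $y^2\leq2\sum_{j=1}^n\ip x{v_j}^2$, because $\ip x{x_0}\geq0$. Combining these facts with \eqref{jets} and \eqref{dummy}, and absorbing the terms $C\e y$, we get
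\begin{equation}\label{near}
y\leq C\big(|t(0)|+|f'(0)|\big).
\end{equation}

\noindent{\bf Case 1.} The three signs are equal. Then $st(0)=|t(0)|$, and Rolle's theorem applied twice gives $q''(0)=st''(0)$. By \eqref{jets} and Lemma \ref{frame},
$$|f'(0)|+|t(0)|\leq f''(0)+|t(0)|\leq C\e y.$$
Now \eqref{near} forces $y=0$. So \eqref{equi} with $j=1$ reads $m(v_1)=f(0)$, which is false.

\noindent{\bf Case 2.} Both signs occur. Then $t(0)=0$, that is, $(x,c(0))\in Z$. By \eqref{near} and \eqref{glaeser},
$$y\leq C|f'(0)|\leq C\sqrt{\e f(0)}.$$
Applying \eqref{glaeser} to the points $(x,c(0))$ and $(x_0,c(0))$, we deduce that $q(0)\geq(1-C\e)f(0)$.

On the other hand, $|T(x,b_1)|\leq C\e y$ by \eqref{dummy}. So there is $b\in Z_x$ with $|b-b_1|\leq C|T(x,b_1)|\leq y$. Since $\mu$ is $C\e$-Lipschitz and $\mu(x_0,b_1)=0$, formulas \eqref{equi} and \eqref{glaeser} give
$$q(0)=\mu(x,b_1)-|T(x,b_1)|\leq\mu(x,b)\leq C\e y^2\leq C\e^2f(0).$$
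As $f(0)>0$, the two bounds on $q(0)$ are incompatible for small $\e$. \qed

\begin{rem}
{\em The hypothesis $n\geq3$ is necessary, by Proposition \ref{triples}. In the proof, it is what leaves room for the point $b_1$.}
\end{rem}

\section{Stable existence of circumcenters for $n$ points}

Any $n$ points of $S$ are orthogonal to some unit vector. When they are far from being linearly dependent, this circumcenter persists under perturbation. When they are dependent it need not, as Theorem \ref{pinching}(c) shows. But in that case there is a whole circle of round circumcenters. We will construct a perturbation which, somewhere on every short arc of every such circle, has the shape needed to produce a circumcenter.

For $0<\rho<1$ we use the scaled norms
$$\|f\|_{k,W}=\max_{j\leq k}\rho^j\sup_W|D^jf|.$$
We omit $W$ when it is the whole domain. On a great sphere, $D^j$ is the covariant derivative.

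\begin{lem}\label{patch}
Let $0<\delta<1$. For every sufficiently small $\rho$ there is an even function $h\in C^\infty(S)$ with the following properties, for every proper subspace $N$ of $\R^{n+1}$.
\begin{enumerate}
\item[(a)] $\|I_h(x,\cdot)\|_{n,S_{N^\perp}}\leq\rho^{-1/10}$ for all $x\in S_N$.
\item[(b)] Let $e_0,e_1\in N$ be orthonormal, let $a_1,\dots,a_n\in S_{N^\perp}$, and let $U$ be the $\rho$-neighborhood of $\{\pm a_1,\dots,\pm a_n\}$ in $S_{N^\perp}$. Let $\phi\in C^\infty(\R^{n+1}\times\R^{n+1})$ satisfy $\|\phi\|_{n+1}\leq1$. Then there is a point $x_*=e_0\cos\theta+e_1\sin\theta$, with $0\leq\theta\leq\rho^{1/5}$, such that
$$\|I_h(x,\cdot)-\phi(x-x_*,\cdot)\|_{n,U}\leq\delta\qquad\text{for all }x\in S_N\text{ with }|x-x_*|\leq\rho.$$
\end{enumerate}
\end{lem}

\begin{proof}
We scatter small bumps at random, so sparsely that a great circle meets a bounded number of them on average. This is the Boltzmann--Grad scaling familiar from the Lorentz gas.

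Let $\mathcal K$ be the set of smooth functions on $\R^{n+1}$ supported in $B(0,C_1)$ and of ordinary $C^{n+1}$ norm at most $C_1$. Let $\mathcal F$ be a finite subset of $\mathcal K$ which is $\eta$-dense in the $C^n$ norm. We will choose $C_1$ and an integer $q$ in terms of $n$, then $\eta$ and a positive integer $\Lambda$ in terms of $n$ and $\delta$, and finally $\rho$.

Call the points of $\rho\mathbb Z^{n+1}\cap B(0,2)$ {\sl sites}. Independently, let each site $z$ be {\sl active} with probability $\rho$, and give each active site a uniformly chosen label $F_z\in\mathcal F$. Define
$$h(w)=\frac1{\Lambda\rho}\sum_{z\text{ active}}\Big[F_z\Big(\frac{w-z}\rho\Big)+F_z\Big(\frac{-w-z}\rho\Big)\Big].$$
This function is even, and $\|h\|_{n+1}\leq C/\rho$. For $j\leq n$, an active site contributes at most $C/\Lambda$ to $\rho^j|D_a^jI_h(x,a)|$. It contributes nothing unless it is within $C_1\rho$ of the great circle through $x$ and $a$.

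\smallskip
\noindent{\bf Step 1: property (a).} At most $C/\rho$ sites lie within $(C_1+1)\rho$ of a given great circle. The probability that at least $l$ of them are active is at most $C^l/l!$. Take $l=\lceil\rho^{-1/20}\rceil$, and sum over a $\rho$-dense family of at most $\rho^{-C}$ great circles. We find that (a) holds with probability tending to $1$ as $\rho\to0$.

\smallskip
\noindent{\bf Step 2: reduction of (b) to finitely many cases.} Let (b$'$) be the conclusion of (b) with $\delta/2$ in place of $\delta$, and with the $2\rho$-neighborhood $U'$ in place of $U$.

Replacing $h$ by $h\circ O$ with $O\in O(n+1)$, we can put $(N,e_0,e_1)$ in a standard position for each value of $\dim N$. If $|O-O'|\leq\rho^3$, then $\|h\circ O-h\circ O'\|_{n,S}\leq C\rho$. So, at the cost of an error $C\rho$ in (b), we may take $O$ in a $\rho^3$-net. Having enlarged $U$ to $U'$, we may take the $a_i$ in a $\rho$-net of $S_{N^\perp}$. Finally, only the restrictions of $\phi$ to the $2n$ sets $\overline B(0,\rho)\times\overline B(\pm a_i,2\rho)$ matter. By rescaling and the Arzel\`a--Ascoli theorem, a number of functions $\phi$ depending only on $n$ and $\delta$ suffices, up to an error $\delta/4$.

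Thus (b) follows from (b$'$) for a fixed list of at most $C_\delta\rho^{-D}$ data $(N,e_0,e_1,a_i,\phi)$. Here the integer $D$ depends only on $n$, and $C_\delta$ only on $n$ and $\delta$. We set $q=2D$ and fix one datum from the list.

\smallskip
\noindent{\bf Step 3: almost disjoint trials.} For $1\leq j\leq J=\lfloor\rho^{-1/10}\rfloor$ let $x_j=e_0\cos\theta_j+e_1\sin\theta_j$, where $\theta_j=j\rho^{3/10}\leq\rho^{1/5}$. Let $\mathcal T_j$ be the set of sites within $(C_1+3)\rho$ of one of the $n$ great circles through $x_j$ and $a_i$. It has at most $C/\rho$ elements, and no other site affects (b$'$) with $x_*=x_j$. Let $\mathcal S$ be the set of sites which belong to more than one $\mathcal T_j$.

A site in $\mathcal T_j\cap\mathcal T_{j'}$, $j\neq j'$, is within $C\rho$ of points $a_i\cos t+x_j\sin t$ and $a_{i'}\cos t'+x_{j'}\sin t'$. Projecting on $N$ gives $|x_j\sin t-x_{j'}\sin t'|\leq C\rho$, and hence $|\sin t|\leq C\rho^{7/10}$. Therefore $\mathcal S$ lies within $C\rho^{7/10}$ of $N^\perp$, and it has at most $CJ\rho^{-3/10}\leq C\rho^{-2/5}$ elements. It follows that
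\begin{equation}\label{shared}
\Pr(\mathcal S\text{ contains at least $q$ active sites})\leq(C\rho^{3/5})^q.
\end{equation}

\smallskip
\noindent{\bf Step 4: each trial succeeds with probability bounded below.} Put $a_{n+i}=-a_i$. Using cutoff functions, write $\phi=\sum_{i=1}^{2n}\phi_i$ on $\overline B(0,\rho)\times U'$, where $\phi_i$ is supported in $B(0,2\rho)\times B(a_i,3\rho)$ and $\|\phi_i\|_{n+1}\leq C$. Fix $\beta\in C_c^\infty(0,1)$ with integral $1$. For a given $j$ and for $\tau\in[\pi/6,\pi/3]$, define a function on $S$ by
$$H_{i,\tau}(a\cos t+x\sin t)=\beta\Big(\frac{t-\tau}\rho\Big)\,\phi_i(x-x_j,a),$$
where $a\in S_{N^\perp}$, $x\in S_N$ and $0\leq t\leq\pi/2$. Then
\begin{equation}\label{plant}
I_{H_{i,\tau}}(x,a)=\rho\,\phi_i(x-x_j,a).
\end{equation}
For $t\in[\pi/7,3\pi/7]$, the triple $(t,a,x)$ is a smooth function of the point of $S$, with uniformly bounded derivatives. So $\|H_{i,\tau}\|_{n+1}\leq C$, and $H_{i,\tau}$ is supported within $6\rho$ of $a_i\cos\tau+x_j\sin\tau$. Let $z(i,\tau)$ be a site nearest to this point. Extending $H_{i,\tau}$ radially, with a cutoff at scale $\rho$, we see that it is the restriction to $S$ of $F_{i,\tau}((\cdot-z(i,\tau))/\rho)$ for some $F_{i,\tau}\in\mathcal K$. This requirement fixes $C_1$.

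The sites $z(i,\tau)$ belong to $\mathcal T_j\setminus\mathcal S$. Projection on $N$ shows that times at least $C\rho$ apart give different sites, whatever the indices $i$. Choose a set of times separated in this way, and divide it into $2n\Lambda$ groups, each with at least $1/(C\Lambda\rho)$ elements. Assign $\Lambda$ groups to each index $i$. We say that trial $j$ {\sl succeeds} if one can select a time $\tau$ in each group so that:
\begin{enumerate}
\item the $2n\Lambda$ selected sites $z(i,\tau)$ are exactly the active sites of $\mathcal T_j\setminus\mathcal S$;
\item the label of each selected site $z(i,\tau)$ is within $\eta$ of $F_{i,\tau}$ in $C^n$.
\end{enumerate}
Different selections give disjoint events. So the probability of success is at least
$$\Big(\frac1{C\Lambda\rho}\cdot\frac\rho{|\mathcal F|}\Big)^{2n\Lambda}(1-\rho)^{C/\rho}\geq p_0,$$
where $p_0>0$ depends only on $n$ and $\delta$. The trials are independent, since the sets $\mathcal T_j\setminus\mathcal S$ are disjoint.

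\smallskip
\noindent{\bf Step 5: conclusion.} Suppose that trial $j$ succeeds, and that fewer than $q$ sites of $\mathcal S$ are active. Let $x\in S_N$ with $|x-x_j|\leq\rho$. The antipodal copies of the selected bumps lie in $\{\ip\cdot{x_j}<0\}$, so they miss the arcs from $U'$ to $x$. By \eqref{plant},
$$\|I_h(x,\cdot)-\phi(x-x_j,\cdot)\|_{n,U'}\leq C\eta+Cq/\Lambda.$$
We choose $\eta$ and $\Lambda$ to make this at most $\delta/2$, and then (b$'$) holds. By Step 2 and \eqref{shared}, the probability that (b) fails is at most
$$C_\delta\,\rho^{-D}\big((C\rho^{3/5})^{2D}+(1-p_0)^J\big),$$
which tends to $0$ with $\rho$.
\end{proof}

The given points may be arbitrarily close to each other, so we need a norm which takes account of this. For a set $A\subset S$ of $n$ points and $\xi\in\R^A$, let
$$|\xi|_A=\inf\{\|f\|_n:\ f\in C^\infty(\R^{n+1}),\ f|_A=\xi\}.$$
This norm dominates the supremum norm. We use the same letter for a function and for its restriction to $A$.

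\begin{lem}\label{trace}
The following hold, with constants independent of $A$ and $\rho$.
\begin{enumerate}
\item[(i)] If $f$ is smooth on the $\rho/4$-neighborhood $W$ of $A$, then $|f|_A\leq C\|f\|_{n,W}$.
\item[(ii)] $|\xi\xi'|_A\leq C|\xi|_A|\xi'|_A$.
\item[(iii)] Every $\xi\in\R^A$ has a smooth extension $f$, supported within $C\rho$ of $A$, such that $\|f\|_{n+1}\leq C|\xi|_A$.
\end{enumerate}
\end{lem}

\begin{proof}
Parts (i) and (ii) follow from a cutoff and Leibniz's rule. For (iii) we use Kergin interpolation \cite{Kergin, MM}. Given a smooth $F$ and points $w_0,\dots,w_k$, the polynomial
$$w\mapsto\sum_{j=0}^k\int_{\Sigma_j}D^jF\Big(\sum_{i=0}^j\lambda_iw_i\Big)(w-w_0,\dots,w-w_{j-1})\,d\lambda$$
agrees with $F$ at each $w_i$; here $\Sigma_j$ is the standard simplex, of volume $1/j!$. Rescale so that $\rho=1$, and take an extension $F$ of $\xi$ with $\|F\|_n\leq2|\xi|_A$. Let $\vartheta(\cdot-z)$, $z\in\mathbb Z^{n+1}$, be a smooth partition of unity subordinate to the cubes $Q_z=z+(-1,1)^{n+1}$. Let $P_z$ be the above polynomial for the points of $A\cap Q_z$, with $P_z=0$ if there are none. Then $\|P_z\|_{n+1,Q_z}\leq C\|F\|_n$, and $f=\sum_z\vartheta(\cdot-z)P_z$ has the required properties.
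\end{proof}

\begin{center}
{\bf Proof of Theorem \ref{flexibility}}
\end{center}

Fix $\delta$ small in terms of $n$, then $\rho$ small, and let $h$ be given by Lemma \ref{patch}. Since $h$ is even, $hg_0$ is a tensor on $M$. We claim that there are $\e_0>0$ and an open neighborhood $\mathcal N$ of $-2hg_0$, among symmetric tensors on $M$, such that every element of
$$\mathcal V=\{g_0+\e k:\ 0<\e<\e_0,\ k\in\mathcal N\}$$
is a metric satisfying the conclusion of the theorem. This suffices, for $\mathcal V$ is open and $g_0\in\overline{\mathcal V}$.

If the claim fails, there are $\e_\nu\to0^+$, metrics $g_\nu$ with $(g_\nu-g_0)/\e_\nu\to-2hg_0$, and sets $A_\nu$ of $n$ points for which the conclusion fails. By Lemma \ref{kernel}(ii),
$$u_{g_\nu}=\ip\cdot\cdot+\e_\nu\psi_\nu,\qquad\psi_\nu\to\psi\ \text{ in }C^\infty.$$
From now on we write $u,\e,A$ without the index $\nu$, and we pass to subsequences freely. The symbol $o(1)$ refers to $\nu\to\infty$, with $\rho$ and $h$ fixed.

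If $M=\RP^n$, we lift $A$ to $n$ points of $S$ so that $\mathrm{dist}(A,-A)\geq1/C$. To do this, choose by a volume estimate a unit vector $e$ with $|\ip ea|\geq1/C$ for all the points, and take the lifts with $\ip ea>0$. By Lemma \ref{kernel} and Theorem \ref{inj}, we will reach a contradiction if for large $\nu$ we find $x\in S$ such that
\begin{equation}\label{goal}
u(x,a)=\e\tau\quad\text{and, if }M=\RP^n,\quad u(x,-a)<u(x,a)\qquad(a\in A),
\end{equation}
where $\tau$ is a fixed constant.

\smallskip
\noindent{\bf The degenerate directions.} By John's ellipsoid theorem, $\R^A$ has an inner product $(\cdot,\cdot)$ whose norm satisfies $|\xi|\leq|\xi|_A\leq\sqrt n\,|\xi|$. Define $L:\R^{n+1}\to\R^A$ by $Lx=\ip x\cdot$. Its singular value decomposition gives orthonormal bases $e_0,\dots,e_n$ and $\xi_1,\dots,\xi_n$ with
$$Le_0=0,\qquad Le_i=\e\sigma_i\xi_i,\qquad0\leq\sigma_1\leq\dots\leq\sigma_n.$$
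We identify $y\in\R^n$ with $\sum y_i\xi_i$. Since $|La|_A\geq1$ for $a\in A$, we have $\sigma_n\to\infty$. So we may assume that, for some $0\leq m<n$, the numbers $\sigma_1,\dots,\sigma_m$ stay bounded and $\sigma_{m+1}\to\infty$. Let $N=\mathrm{span}(e_0,\dots,e_m)$, and let $\Pi(a)\in S_{N^\perp}$ be the normalized orthogonal projection of $a$ on $N^\perp$.

We have $|\ip{e_i}\cdot|_A=o(1)$ for $i\leq m$. In particular $\Pi(a)=a+o(1)$ on $A$. More precisely,
\begin{equation}\label{tangent}
|f-f\circ\Pi|_A=o(1)
\end{equation}
uniformly for smooth $f$ in a bounded subset of $C^{n+1}(S)$. Indeed, $f-f\circ\Pi$ vanishes on $S_{N^\perp}$. On a neighborhood of fixed size of this sphere in $S$, it can therefore be written as $\sum_{i\leq m}\ip{e_i}\cdot\,r_i$, with the $r_i$ bounded in $C^n$. We extend the $r_i$ radially and apply Lemma \ref{trace}(i) and (ii).

\smallskip
\noindent{\bf The equation.} Below we choose constants $s>0$ and $\tau$, and a point $x_*\in S_N$ near $e_0$. For $y\in\R^n$ with $|y|\leq1$, let $x(y)\in S$ be determined by
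$$\ip{x(y)}{e_i}=\ip{x_*}{e_i}+sy_i\quad(1\leq i\leq n),\qquad\ip{x(y)}{e_0}>0.$$
The equalities in \eqref{goal} for $x=x(y)$ say that $G(y)=0$, where
$$G(y)=s\sum_{i=1}^n\sigma_iy_i\xi_i+\e^{-1}Lx_*+\psi_\nu(x(y),\cdot)-\tau\ \in\R^A.$$
By Brouwer's theorem, $G$ has a zero if $(G(y),y)>0$ whenever $|y|=1$.

Consider any sequence $y=y_\nu$ with
\begin{equation}\label{test}
|y|\leq1,\qquad(G(y),y)\leq0.
\end{equation}
We will show that $|y|<1$ for large $\nu$. This proves that $G$ has a zero for large $\nu$. Such zeros satisfy \eqref{test} as well, so the estimates below apply to them.

All the terms of $G$ except the first are bounded as $\nu\to\infty$. So \eqref{test} implies that $\sum\sigma_iy_i^2$ is bounded, and hence $y=y'+o(1)$, where $y'=(y_1,\dots,y_m,0,\dots,0)$. The point $x'=x(y')$ belongs to $S_N$. By \eqref{tangent} and Lemma \ref{kernel}(ii), for either sign,
\begin{equation}\label{reduce}
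\psi_\nu(x(y),\pm\,\cdot)=I_h(x',\pm\Pi(\cdot))+o(1)\qquad\text{in }\R^A.
\end{equation}

\noindent{\bf Case 1.} $\sigma_1\geq\rho^{-1/7}$ for all $\nu$. Take $x_*=e_0$, $s=1/2$ and $\tau=2\rho^{-1/10}$. By \eqref{reduce}, Lemma \ref{patch}(a) and Lemma \ref{trace}(i),
$$(G(y),y)\geq\tfrac12\rho^{-1/7}|y|^2-C\rho^{-1/10}-o(1).$$
Since $\rho$ is small, \eqref{test} forces $|y|<1$. Thus $G$ has a zero $y$. For $x=x(y)$ and $a\in A$ we have
$$u(x,a)+u(x,-a)=\e\big(\psi_\nu(x,a)+\psi_\nu(x,-a)\big)\leq\e(\tau+o(1))<2\e\tau=2u(x,a),$$
which proves \eqref{goal}.

\noindent{\bf Case 2.} $\sigma_1<\rho^{-1/7}$ for all $\nu$. Then $m\geq1$, so $e_1\in N$. Take $s=\rho/2$ and $\tau=0$. Let $f_i$ be the extension of $\xi_i$ given by Lemma \ref{trace}(iii). Fix a smooth compactly supported function $\omega$ which equals $1$ on the unit ball of $\R^{n+1}$.

If $M=S^n$, let $\zeta=0$. If $M=\RP^n$, let $\zeta$ be a smooth function with $\|\zeta\|_{n+1}\leq C$, equal to $0$ within $\rho$ of $A$ and to $1$ within $\rho$ of $-A$. In the latter case the $f_i$ vanish within $\rho$ of $-A$. Define
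$$\phi(v,a)=\gamma\Big(\omega(v/\rho)\sum_{i=1}^m\frac{\ip v{e_i}}s\,f_i(a)-(n+1)\zeta(a)\Big),$$
where $\gamma>0$, depending only on $n$, is so small that $\|\phi\|_{n+1}\leq1$. Let $x_*$ be given by Lemma \ref{patch}(b) for $N,e_0,e_1,\phi$ and the points $\Pi(a)$, $a\in A$. Then
$$|\e^{-1}Lx_*|\leq\sigma_1\rho^{1/5}\leq\rho^{2/35}\leq\delta.$$

The vector $v=x'-x_*$ has length at most $\rho$, and the restriction of $\phi(v,\cdot)$ to $A$ is $\gamma y'$. For large $\nu$, $\Pi$ maps the $\rho/4$-neighborhood of $A$ into $U$. So Lemma \ref{patch}(b), Lemma \ref{trace}(i), \eqref{tangent} and \eqref{reduce} give
$$|\psi_\nu(x(y),\cdot)-\gamma y|\leq C\delta+o(1).$$
As the $\sigma_i$ are nonnegative, it follows that
$$(G(y),y)\geq\gamma|y|^2-C\delta-o(1).$$
We choose $\delta$ so that $(C+2)\delta<\gamma/2$. Then \eqref{test} again forces $|y|<1$, and $G$ has a zero $y$.

Finally, let $M=\RP^n$, $x=x(y)$ and $a\in A$. We have $\phi(v,a)\leq\gamma\sqrt n$ and $\phi(v,-a)=-(n+1)\gamma$. Since $u(x,a)=0$, formula \eqref{reduce} and Lemma \ref{patch}(b) yield
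$$\e^{-1}u(x,-a)=\psi_\nu(x,a)+\psi_\nu(x,-a)\leq-\gamma+2\delta+o(1)<0.$$
So \eqref{goal} holds in this case too, and the proof is complete. \qed

\begin{proof}[Proof of Corollary \ref{table}]
Part (1) is Proposition \ref{triples}, part (3) is Theorem \ref{rigidity}, and part (4) is the parameter count of the introduction. On a compact manifold, limits of circumcenters are circumcenters, so $\mathcal C_k$ is closed in $\mathcal U$. Part (2) now follows from Theorems \ref{flexibility} and \ref{pinching}(c), because $\mathcal C_n\subset\mathcal C_k\subset\mathcal C_4$.
\end{proof}

\end{document}
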